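# How Robust Is Fusion by Spatial Depth? Sharp Breakdown Bounds in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust fusion method of Aaron, Cholaquidis, Fraiman and Ghattas computes an estimate on each of $m$ subsamples and returns the one of largest spatial depth. We ask how many of these estimates must be corrupted, in the worst case over the remaining ones, to make the output unbounded. For $d\times d$ scatter matrices, $d\ge2$, with the row sum norm proposed for the method, we give an exact formula. The limiting fraction is $1/(d2^d+1)$ instead of $1/2$. With the corresponding norm for covariance functions, one corrupted estimate is enough for every $m\ge3$. Over all norms in dimension $D\ge2$, the smallest limiting fraction lies between $1/(\frac43 2^D+1)$ and $1/(2^D+1)$. In a Banach space, the limiting fraction is positive if and only if an ultrapower of the space has normal structure; otherwise two corrupted estimates suffice for every $m\ge3$. The finite dimensional bound rests on a sharp inequality for the mean distance in a unit ball, which answers a question of Lakos.

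## 1 Introduction

When a sample is too large to be processed at once, one can split it, estimate on each piece, and combine the results. If the data may contain outliers, the combination step has to be robust too. Aaron et al. (2018) proposed a general scheme for this, the robust fusion method (RFM). It ranks the $m$ subsample estimates by their spatial depth, computed in a norm suited to the problem. It then returns the deepest estimate, or the average of the deepest $40\%$. For scatter matrices the norm is the maximum absolute row sum, and for covariance operators it is the functional analogue of that norm.

Section 2.3 of their paper analyses breakdown on the premise that the fusion fails only when more than half of the subsample estimates fail. We determine how much of this premise can be true.

Related procedures do tolerate corruption of almost half of their inputs. This holds for the geometric median in a Banach space (Kemperman, 1987; Chakraborty and Chaudhuri, 2014a), which Minsker (2015) used to combine subsample estimates. Passeggeri and Reid (2022) extended that approach to geometric quantiles. The closest result on spatial depth is due to Konen and Paindaveine (2025): in Euclidean space, the region of depth at least $\alpha$ has breakdown point $\alpha/2$, up to rounding.

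These results concern medians, quantiles and depth regions defined over the whole space. The RFM searches only among the $m$ estimates, and all of these may be shallow. How shallow they can be depends on the geometry of the norm.

A small example shows what can happen. Give $\mathbb R^g$, $g\ge2$, the maximum norm. Take the $g$ estimates $-\mathbf e_1,\dots,-\mathbf e_g$, where the $\mathbf e_i$ are the coordinate vectors, and one outlier $y=t(1,\dots,1)$ with $t>0$.

Every unit vector pointing from another point to $-\mathbf e_i$ has $i$th coordinate $-1$. The sum of these vectors therefore has norm $g$, and $-\mathbf e_i$ has the least possible depth. At $y$ the corresponding sum has norm $(gt+1)/(t+1)<g$. So the outlier is the unique deepest point, however large $t$ is.

Section 2 studies this effect for a general norm. In dimension $D$, some estimate always has depth at least $2^{-D}$, and this constant is sharp. The worst breakdown point over all $D$-dimensional norms is determined within a factor $4/3$. In infinite dimension, robustness turns out to be equivalent to a condition from metric fixed point theory. Section 3 gives exact results for the two covariance problems. It also shows that standard Gaussian data are vulnerable when the dimension grows and the sample size is fixed. Section 4 evaluates the formulas for the designs of Aaron et al.

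## 2 A general setup for the breakdown of the RFM

Let $E\neq\{0\}$ be a real Banach space. Write $u(x)=x/\|x\|$, with the usual convention $u(0)=0$. We often use the elementary bound
$$\|u(x)-u(y)\|\le 2\|x-y\|/\|y\|,\qquad y\ne0. \tag{1}$$
For a list $z=(z_1,\dots,z_m)$ of elements of $E$, put
$$S_i(z)=\sum_{j=1}^m u(z_i-z_j).$$
The depth of $z_i$ is $1-\|S_i(z)\|/m$, as in equation (3) of Aaron et al. Chakraborty and Chaudhuri (2014b) use the derivative of the norm in place of $u$. The two definitions agree in Hilbert spaces, and we work with the first.

For $1\le q\le m$, let $T_q(z)$ be the average of the $q$ deepest entries. The two estimators of Aaron et al. correspond to $q=1$ and $q=0.4m$. Throughout,
$$M=m-q+1.$$

**Definition 1.** The *breakdown number* $b_q(E,m)$ is the least $b$ for which there is a sequence of lists in $E^m$ such that $m-b$ entries stay bounded while $\|T_q\|\to\infty$, for some way of breaking ties. We also put
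$$\varepsilon(E)=\liminf_{m\to\infty}\frac{b_1(E,m)}m,\qquad
\delta(E)=\inf_{m,\;z\in E^m}\ \max_i\Big(1-\frac{\|S_i(z)\|}m\Big).$$

Thus $\varepsilon(E)$ is the worst-case breakdown point of the fusion step, and $\delta(E)$ is the depth that the deepest entry is guaranteed to have. Breakdown always means explosion. In all our examples the uncorrupted entries are held fixed, and breakdown occurs for every way of breaking ties.

### 2.1 Two basic inequalities

**Lemma 1.** *Let $x\in E^g$ and $A\subset\{1,\dots,g\}$. Let $\varphi_i$, $i\in A$, be functionals of norm at most one. Then*
$$\sum_{i\in A}\varphi_i(S_i(x))\le |A|\,g-\sum_{i,j\in A}\Big(1-\tfrac12\|\varphi_i-\varphi_j\|\Big).$$

*Proof.* Since $u$ is odd,
$$\sum_{i,j\in A}\varphi_i\big(u(x_i-x_j)\big)=\frac12\sum_{i,j\in A}(\varphi_i-\varphi_j)\big(u(x_i-x_j)\big)\le\frac12\sum_{i,j\in A}\|\varphi_i-\varphi_j\|.$$
Each of the $|A|(g-|A|)$ terms with $j\notin A$ is at most one. ∎

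**Lemma 2.** *There is an integer $h$ with $1\le h\le b_q(E,m)$ and the following property. With $g=m-h$, there are $x\in E^g$, a vector $v$ with $\|v\|\le h$, and a set $A\subset\{1,\dots,g\}$ with $|A|\ge M-h$, such that*
$$\|S_i(x)+v\|>g-h\qquad\text{for all } i\in A. \tag{2}$$

*Proof.* Take a sequence of lists as in Definition 1. Pass to a subsequence along which the $q$ selected indices are constant and each entry is either bounded or tends to infinity in norm. Let $h$ be the number of escaping entries, and let $x$ be the list of the others. At least one escaping entry $y$ is selected.

By (1), each bounded entry contributes $u(y)+o(1)$ to the sum at $y$. That sum therefore has norm at least $g-(h-1)-o(1)$.

The sum at $x_i$ equals $S_i(x)+v+o(1)$, where $v=-\sum u(y')$ and $y'$ runs over the escaping entries. At least $g-(q-1)=M-h$ bounded entries are not selected, and none of these is deeper than $y$. So (2) holds for them far enough along the sequence. ∎

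### 2.2 Finite dimensional spaces

**Theorem 1.** *Let $E$ have dimension $D$. Then, for all $m$ and $q$,*
$$\delta(E)\ge2^{-D},\qquad b_q(E,m)\ge\frac{M}{\frac43\,2^D+1}.$$
*For $E=\ell_1^D$ with $D\ge2$, and $M\ge3$,*
$$\delta(E)=2^{-D},\qquad b_q(E,m)=\Big\lceil\frac{M+2^{D-1}}{2^D+1}\Big\rceil .$$

We need two auxiliary results. The first bounds the mean distance between two independent points of a unit ball. Lakos (2024) obtained the bound $2(1-2^{-D}f(D))$, with an explicit factor $f(D)$ tending to zero. He asked whether $f(D)$ can be replaced by $1$, the value attained by the vertices of the cube.

The next lemma shows that it can, and adds a term depending on the mean. Its proof is an averaged form of the volume argument of Danzer and Grünbaum (1962) and Petty (1971).

**Lemma 3.** *Let $\Phi,\Phi'$ be independent and identically distributed in the unit ball $B$ of a $D$-dimensional normed space, and let $s=\|\mathbb E\Phi\|$. Then*
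$$1-\tfrac12\mathbb E\|\Phi-\Phi'\|\ge2^{-D}\big(1+\tfrac34s^2\big).$$

*Proof.* Normalize Lebesgue measure so that $\operatorname{vol}B=1$. Let $0<\|w\|\le2$. A chord of $B$ parallel to $w$ has length $\ell\le2$, measured in the norm. It overlaps its translate by $w$ in length
$$(\ell-\|w\|)_+\le\ell\,(1-\|w\|/2).$$
Integrating over the chords gives $\operatorname{vol}(B\cap(B+w))\le1-\|w\|/2$. This also holds for $w=0$.

Let $U$ be uniform on $B$ and independent of $\Phi$. The density of $\Phi+U$ is $p(z)=P(z\in\Phi+B)$, and it vanishes outside $2B$. Moreover,
$$\int p^2=\mathbb E\operatorname{vol}\big((\Phi+B)\cap(\Phi'+B)\big)\le1-\tfrac12\mathbb E\|\Phi-\Phi'\|.$$

Choose a functional $f$ of norm one with $f(\mathbb E\Phi)=s$. Then $\int p=1$ and $\int pf=s$. By Brunn's theorem, $f(U)$ has an even density on $[-1,1]$ that is non-increasing on $[0,1]$. Hence $\mathbb Ef(U)^2\le1/3$, and so $\int_{2B}f^2\le\frac43 2^D$.

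The functions $1$ and $f$ are orthogonal in $L^2(2B)$. Bessel's inequality gives $\int p^2\ge2^{-D}+\frac34 2^{-D}s^2$. ∎

The second result deals with polyhedral norms.

**Proposition 1.** *Suppose that $\|x\|=\max_{k\le N}|f_k(x)|$ for linear functionals $f_1,\dots,f_N$, where $N\ge2$. Let $M\ge3$. Then*
$$b_q(E,m)\ge b:=\Big\lceil\frac{M+N}{2N+1}\Big\rceil .$$
*Equality holds if there are a unit vector $\omega$ and points $a_1,\dots,a_N$ of common norm $\rho>0$ such that, for all $j\ne k$,*
$$f_k(\omega)=-1,\quad f_k(a_k)=\rho,\quad f_k(a_k-a_j)=\|a_k-a_j\|>0,\quad\|a_k+a_j\|<2\rho. \tag{3}$$

*Proof.* Note that $b$ is the least integer satisfying $M-b\le N(2b-1)$.

*Lower bound.* Take $h,x,v,A$ from Lemma 2. Assign each $i\in A$ to a functional $\varphi\in\{\pm f_1,\dots,\pm f_N\}$ that attains the norm of $S_i(x)+v$. Let $C_\varphi$ be the set of indices assigned to $\varphi$.

If $C_\varphi$ is not empty, Lemma 1 shows that the average of $\varphi(S_i(x))$ over $C_\varphi$ is at most $g-|C_\varphi|$. With (2) this gives
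$$|C_\varphi|<h+\varphi(v).$$
Therefore $|C_\varphi|+|C_{-\varphi}|<2h$. Indeed, if both sets are non-empty we add the two inequalities, and otherwise we use $|\varphi(v)|\le h$. Summing over the $N$ pairs gives $M-h\le N(2h-1)$, so $h\ge b$.

*Upper bound.* Put $p=M-b$ and $g=m-b=p+q-1$. We have $p\ge\max(2,b)$. For $b=1$ this follows from $M\ge3$. For $b\ge2$, minimality gives $M-b+1>N(2b-3)\ge4b-6$, so $p\ge4b-6\ge b$.

Distribute $p$ entries as evenly as possible over $a_1,\dots,a_N$. Each $a_k$ is used at most $2b-1$ times, and at least two of them are used. Put $q-1$ entries at the origin. Let the $b$ outliers be $t\omega,2t\omega,\dots,bt\omega$, with $t>0$.

By (3), $f_k(a_k-\tau\omega)=\rho+\tau=\|a_k-\tau\omega\|$ for all $\tau\ge0$. Hence $f_k(u(a_k-z))=1$ for every entry $z\ne a_k$. The sum at $a_k$ thus has norm at least
$$m-(2b-1)=g-b+1.$$

Let $\bar a$ be the mean of the $p$ entries. The last condition in (3) gives $\|\bar a\|<\rho$. The sum at $t\omega$ is
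$$\Big(\frac{pt}{t+\rho}+q-b\Big)\omega-\frac{p}{t+\rho}\,\bar a .$$
For large $t$ the coefficient of $\omega$ is positive. The norm of this vector is then strictly less than $p+q-b=g-b+1$.

So $t\omega$ is strictly deeper than every entry placed at one of the $a_k$. Only $q-1$ uncorrupted entries remain, and hence an outlier is selected. All outliers are positive multiples of $\omega$, so $\|T_q\|\to\infty$ as $t\to\infty$. ∎

*Proof of Theorem 1.* Given a list $z$, choose functionals $\varphi_i$ of norm one with $\varphi_i(S_i(z))=\|S_i(z)\|$. Apply Lemma 1 to the whole list, and Lemma 3 in $E^*$ to the empirical law of the $\varphi_i$. The average depth of the entries is then at least $2^{-D}$.

Next take $h,x,v,A$ from Lemma 2. If $A$ is empty, then $M\le h$ and the bound on $b_q$ holds. Otherwise let $\varphi_i$ norm $S_i(x)+v$, and let $\Phi$ have the empirical law of $(\varphi_i)_{i\in A}$. With $s=\|\mathbb E\Phi\|$, Lemmas 1 and 3 and inequality (2) give
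$$g-h<g-|A|\,2^{-D}\big(1+\tfrac34s^2\big)+hs .$$
Since $1+\frac34s^2\ge\frac34(1+s)$ for all $s$, we obtain $M-h\le|A|\le\frac43 2^Dh$. This is the bound on $b_q$.

Now let $E=\ell_1^D$. For distinct $\sigma,\tau\in\{\pm1\}^D$ we have $\langle\sigma,\sigma-\tau\rangle=\|\sigma-\tau\|_1$. So in the list of all $2^D$ sign vectors, every entry has depth $2^{-D}$.

Finally, for $\sigma=(\sigma_2,\dots,\sigma_D)\in\{\pm1\}^{D-1}$, put
$$f_\sigma(x)=-x_1+\sum_{c\ge2}\sigma_cx_c,\qquad a_\sigma=(0,\sigma),\qquad\omega=\mathbf e_1 .$$
These satisfy the hypotheses of Proposition 1, with $N=2^{D-1}$ and $\rho=D-1$. ∎

**Remark 1.** The example in Proposition 1 may have repeated entries. If $\dim E\ge2$, one further outlier removes the need for them.

Delete one of the $p$ entries and use $h=b+1$ outliers, so that now $g=m-h$. Spread the copies of each $a_k$ along a very short segment parallel to $\ker f_k$, and separate the entries at the origin slightly. Terms within the cluster at $a_k$ still contribute zero to $f_k$.

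If that cluster has $c\le 2h-3$ entries, then at each of them $f_k(S_i(x)-h\omega)$ is as close as we wish to $g-c+h$. This exceeds $|g-h+1|$, the limiting norm of the sum at $t\omega$. These strict inequalities hold at a list of distinct points. They therefore hold on an open set of lists.

### 2.3 Infinite dimensional spaces

A Banach space has *normal structure* if every bounded convex set with more than one point contains a point whose largest distance to the set is smaller than the diameter.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $E_{\mathcal U}$ is the space of bounded sequences in $E$ with the seminorm $\lim_{\mathcal U}\|x^\nu\|$, modulo its null space. Normal structure of ultrapowers is studied in fixed point theory under the name super-normal structure; see Khamsi (1992).

**Theorem 2.** *Let $E$ be a Banach space.*

*(i) If $E_{\mathcal U}$ has normal structure, then $\delta(E)>0$ and, for all $m$ and $q$,*
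$$b_q(E,m)\ge\frac{\delta(E)}{2+\delta(E)}\,M. \tag{4}$$

*(ii) Otherwise $\delta(E)=0$, and $b_q(E,m)\le2$ for all $m\ge3$ and all $q$.*

*Every non-reflexive space falls under (ii).*

The proof uses two classical theorems.

**Theorem (Brodskii and Milman, 1948).** *A Banach space fails to have normal structure if and only if it contains a sequence $(z_k)$ of diameter one such that $\operatorname{dist}(z_k,\operatorname{conv}\{z_1,\dots,z_{k-1}\})\to1$.*

Such a sequence is called *diametral*; see Goebel and Kirk (1990, Chapter 4).

**Theorem (James, 1964; Schäffer and Sundaresan, 1970).** *If a Banach space is not reflexive, then for all $g\ge1$ and $\eta>0$ its unit ball contains vectors $v_0,\dots,v_g$ such that*
$$\|v_i+\dots+v_g-v_0-\dots-v_{i-1}\|>g+1-\eta\qquad\text{for } i=1,\dots,g.$$

We also need a Ramsey-type lemma.

**Lemma 4.** *Fix $n\ge2$ and $K\ge2$. Every sufficiently large finite subset $X$ of a normed space contains one of the following:*

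*(a) $n$ points whose mutual distances lie in $[(1-1/K)\rho,\rho]$ for some $\rho>0$;*

*(b) points $x_*,y_1,\dots,y_n$ such that the distances $r_k=\|y_k-x_*\|$ are positive and $r_{k+1}\le r_k/K$.*

*The required size depends only on $n$ and $K$.*

*Proof.* By Ramsey's theorem there is $L=L(n,K)$ such that any $L$ points with mutual distances in an interval $[\Delta/(4K),\Delta]$ contain a set as in (a). To see this, colour each pair by the integer part of the logarithm, to base $1-1/K$, of its distance divided by $\Delta$.

Suppose that (a) fails in $X$, and let $Y\subset X$ have diameter $\Delta>0$. A maximal $\Delta/(4K)$-separated subset of $Y$ has fewer than $L$ points. Hence $Y$ has a subset with at least $|Y|/L$ points and diameter at most $\Delta/(2K)$.

If $|X|\ge2L^n$, iteration gives sets $X=X_1\supset\dots\supset X_n$ with positive diameters satisfying $\Delta_{k+1}\le\Delta_k/(2K)$. Choose $x_*\in X_n$, and then $y_k\in X_k$ with $r_k\ge\Delta_k/2$. Then $r_{k+1}\le\Delta_{k+1}\le r_k/K$. ∎

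*Proof of Theorem 2.*

**Step 1: inequality (4) holds in every space.** Take $h,x,v,A$ from Lemma 2. If $A$ is empty, then $M\le h$. Otherwise delete from $x$ the entries outside $A$. By (2), every sum in the remaining list has norm greater than
$$g-2h-(g-|A|)=|A|-2h.$$
Thus $\delta(E)\le2h/|A|$. Together with $|A|\ge M-h$, this gives (4).

**Step 2: if $\delta(E)=0$, then $E_{\mathcal U}$ fails to have normal structure.** Fix an integer $G$ and $0<\eta<1$. Choose a list $z$ in which all depths are below $\eta/G^2$, and let $\varphi_i$ norm $S_i(z)$. The numbers $1-\varphi_i(u(z_i-z_j))$ are non-negative, and their average over all $(i,j)$ is below $\eta/G^2$.

Draw $G$ indices independently and uniformly. The expected sum of these numbers over ordered pairs of different draws is below $\eta$. For some outcome we therefore obtain $G$ points $x$, each with a functional $\varphi_x$ of norm one, such that
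$$\varphi_x\big(u(x-y)\big)\ge1-\eta\qquad\text{for any two of the points } x,y. \tag{5}$$
The points are distinct, because $u(0)=0$.

Take $G$ large and apply Lemma 4. We claim that there are $z_1,\dots,z_n$, of diameter at most one, and functionals $\psi_k$ of norm one such that
$$\psi_k(z_k-z_j)\ge1-\eta-1/K\qquad\text{for } j<k. \tag{6}$$
In case (a), divide the $n$ points by $\rho$ and use (5).

In case (b), put $z_k=\frac12u(y_k-x_*)$ and $\psi_k=\varphi_{y_k}$. Then $\psi_k(2z_k)\ge1-\eta$. For $j<k$, inequality (1) gives $\|2z_j-u(y_j-y_k)\|\le2/K$. By (5), $\psi_k(2z_j)\le-1+\eta+2/K$, which proves (6).

For each $\nu\ge2$, carry this out with $n=K=\nu$ and $\eta=1/\nu$. Translate the resulting points $z_k^\nu$ so that $z_1^\nu=0$, and put $z_k^\nu=0$ for $k>\nu$. The elements $(z_k^\nu)_\nu$ of $E_{\mathcal U}$ have mutual distances at most one. By (6), each is at distance one from the convex hull of its predecessors. They form a diametral sequence.

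**Step 3: a sufficient condition for breakdown.** Consider the following property of a space:

> **(P)** For every $g\ge1$ there are distinct points $x_1,\dots,x_g$ and a unit vector $\omega$ such that $\|S_i(x)-2\omega\|>g-1$ for all $i$.

If $E$ has (P), take $g=m-2$ and add the outliers $t\omega$ and $2t\omega$. As $t\to\infty$, the sum at $x_i$ tends to $S_i(x)-2\omega$, while the sum at $t\omega$ tends to $(g-1)\omega$. For large $t$, the first outlier is strictly deeper than every $x_i$. Hence an outlier is selected, and $b_q(E,m)\le2$.

Property (P) passes from $E_{\mathcal U}$ to $E$. Indeed, choose representing sequences $x_i^\nu$ and $\omega^\nu$. Then $u(x_i^\nu-x_j^\nu)$ represents $u(x_i-x_j)$, and $u(\omega^\nu)$ represents $\omega$. The finitely many strict inequalities therefore hold for some $\nu$.

**Step 4: a non-reflexive space has (P).** Take $v_0,\dots,v_g$ from the theorem of James, Schäffer and Sundaresan, with $\eta<1$. Let $\varphi_i$ norm the $i$th signed sum. Then
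$$\varphi_i(v_i)>1-\eta,\qquad\varphi_i(v_j)<-1+\eta\quad\text{for } j<i.$$
These inequalities remain true when each $v_j$ is normalized, so assume $\|v_j\|=1$.

Put $x_i=K^{-i}v_i$ for $1\le i\le g$, and $\omega=v_0$. As $K\to\infty$, the vector $u(x_i-x_j)$ tends to $v_i$ if $j>i$, and to $-v_j$ if $j<i$. Hence
$$\lim_{K\to\infty}\varphi_i\big(S_i(x)-2\omega\big)\ge(g+1)(1-\eta).$$
This exceeds $g-1$ when $\eta$ is small.

**Step 5: a reflexive space without normal structure has (P).** We begin with a standard weak limit argument. Take a diametral sequence. After passing to a subsequence and translating, we may assume that $z_k\to0$ weakly.

By separation, there are functionals $\psi_k$ of norm one with $\psi_k(z_k-z_j)\ge1-\eta_k$ for $j<k$, where $\eta_k\to0$. By Mazur's theorem, some convex combinations of the $z_j$ have arbitrarily small norm. It follows that $\liminf_k\psi_k(z_k)\ge1$. Also, $\psi_k(z_j)\to0$ as $j\to\infty$ for each fixed $k$.

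Given $0<\eta<1/g$, we can therefore choose successively terms $x_0,\dots,x_g$ of the sequence, with their functionals $\varphi_i$, so that
$$1-\eta\le\varphi_i(x_i-x_j)\le\|x_i-x_j\|\le1\qquad\text{for all } i\ne j.$$

Let $w=\sum_{j=1}^g(x_j-x_0)$, so that $\|w\|\le g$. For distinct $i,j\ge1$,
$$\varphi_i(x_j-x_0)=\varphi_i(x_i-x_0)-\varphi_i(x_i-x_j)\ge-\eta .$$
Hence $\varphi_i(w)\ge1-g\eta>0$. With $\omega=-u(w)$ and $x=(x_1,\dots,x_g)$,
$$\varphi_i\big(S_i(x)-2\omega\big)\ge(g-1)(1-\eta)+\frac{2(1-g\eta)}{g}.$$
This exceeds $g-1$ when $\eta$ is small.

**Conclusion.** Steps 1 and 2 prove (i). If $E_{\mathcal U}$ lacks normal structure, Step 4 or Step 5 shows that it has (P). Step 3 then gives $b_q(E,m)\le2$, and (4) forces $\delta(E)=0$. This proves (ii). If $E$ is not reflexive, Steps 3 and 4 give $b_q(E,m)\le2$ for all $m\ge3$, which excludes (i). ∎

**Corollary 1.**

*(a) If $E$ is uniformly convex, then $\varepsilon(E)>0$.*

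*(b) We have $b_q(E,m)\le2$ for all $m\ge3$ in $C[0,1]$, $L^1[0,1]$ and $L^\infty[0,1]$. The same holds for the trace class operators on $\ell^2$ with the trace norm, and for the bounded operators on $\ell^2$ with the operator norm.*

*(c) If $|x|/\lambda\le\|x\|\le|x|$ for a Hilbert norm $|\cdot|$ and some $\lambda<\sqrt2$, then $\delta(E)\ge1-\lambda/\sqrt2$ and $\varepsilon(E)>0$. For $\lambda=\sqrt2$ one can have $\varepsilon(E)=0$.*

*Proof.* Ultrapowers of a uniformly convex space are uniformly convex, and so have normal structure. This gives (a). The spaces in (b) are not reflexive.

In (c), the dual norms satisfy $|\varphi|\le\|\varphi\|\le\lambda|\varphi|$. For independent copies $\Phi,\Phi'$ in the dual unit ball,
$$\mathbb E\|\Phi-\Phi'\|\le\lambda\big(\mathbb E|\Phi-\Phi'|^2\big)^{1/2}\le\lambda\sqrt2.$$
Now apply Lemma 1 and (4). For the last claim, use James's norm $\max(|x|/\sqrt2,\|x\|_\infty)$ on $\ell^2$ (see Belluce et al., 1968). In this norm the coordinate vectors form a diametral sequence. ∎

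## 3 Applications to covariance estimation

### 3.1 The scatter matrix

Let $\mathcal S_d$ be the space of symmetric $d\times d$ matrices with the norm used by Aaron et al.,
$$\|\Sigma\|=\max_a\sum_c|\Sigma_{ac}|.$$

**Theorem 3.** *For $d\ge2$ and $M\ge3$,*
$$b_q(\mathcal S_d,m)=\Big\lceil\frac{M+d\,2^{d-1}}{d\,2^d+1}\Big\rceil .$$
*The value is unchanged if all entries, including the outliers, must be positive definite. In particular, $\varepsilon(\mathcal S_d)=1/(d2^d+1)$.*

*Proof.* Let $E_{ac}$ be the matrix units. For a row index $a$ and signs $\sigma=(\sigma_c)_{c\ne a}$, put
$$f_{a\sigma}(\Sigma)=-\Sigma_{aa}+\sum_{c\ne a}\sigma_c\Sigma_{ac},\qquad
A_{a\sigma}=-E_{aa}+\sum_{c\ne a}\sigma_c(E_{ac}+E_{ca}).$$
The norm is the maximum of the $N=d2^{d-1}$ quantities $|f_{a\sigma}|$. We check (3), with $\omega$ the identity matrix $I$ and $\rho=d$.

Clearly $f_{a\sigma}(I)=-1$ and $f_{a\sigma}(A_{a\sigma})=d$. Row $a$ of $A_{a\sigma}$ has absolute sum $d$, and every other row has absolute sum $1$.

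Let $a'\ne a$. In $A_{a\sigma}-A_{a'\tau}$, rows $a$ and $a'$ both have absolute sum
$$d-1+|\sigma_{a'}-\tau_a|=d-\sigma_{a'}\tau_a=f_{a\sigma}(A_{a\sigma}-A_{a'\tau}).$$
Any other row has absolute sum $2$, and such rows exist only if $d\ge3$. So $f_{a\sigma}$ attains the norm of the difference. Also $\|A_{a\sigma}+A_{a'\tau}\|\le d+1<2d$.

Let $a'=a$ and $\tau\ne\sigma$. The largest absolute row sum of the difference is that of row $a$, namely
$$\sum_{c\ne a}|\sigma_c-\tau_c|=f_{a\sigma}(A_{a\sigma}-A_{a\tau}).$$
Also $\|A_{a\sigma}+A_{a\tau}\|\le2d-2$.

Proposition 1 now gives the formula. Adding $(d+1)I$ to all entries preserves the depths and makes every entry positive definite. ∎

**Remark 2.** An affine equivariant scatter estimator that takes one positive definite value takes all of them. For such a subsample estimator, the lists above come from actual data. Replacing $b_q$ whole subsamples, a fraction $b_q/m$ of the observations, then breaks the RFM. This holds however robust the subsample estimator is.

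### 3.2 The covariance operator

For covariance functions on $[0,1]$, the analogous norm is
$$\|\rho\|=\operatorname*{ess\,sup}_s\int_0^1|\rho(s,t)|\,dt .$$

**Corollary 2.** *With this norm, and whenever $M\ge3$, there are $m-1$ covariance functions for which a single further covariance function can make $T_q$ arbitrarily large.*

*Proof.* Choose $d\ge2$ with $d2^{d-1}\ge M-1$, so that $b_q(\mathcal S_d,m)=1$. Split $[0,1]$ into $d$ equal intervals $I_1,\dots,I_d$. Map a matrix $\Sigma$ to the kernel equal to $d\,\Sigma_{ac}$ on $I_a\times I_c$. This map is a linear isometry, and it sends positive definite matrices to covariance functions. ∎

So far the uncorrupted estimates have been chosen adversarially. We now show that they can also arise from ordinary data.

Let each subsample consist of $l$ vectors in $\mathbb R^d$, for instance curves observed at $d$ points. Suppose that each subsample estimate is the average of $r$ of the $l$ matrices $XX^{\top}$, selected by any rule. For $r=l$ this is the sample covariance with known mean zero. For $r=\lfloor(1-\alpha)l\rfloor+1$ it includes the impartial trimmed estimator of Aaron et al.

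**Theorem 4.** *Fix $m\ge3$, $q\le m$ and $1\le r\le l$. Let the observations be independent $N(0,I_d)$ vectors, and compute depths in $\mathcal S_d$. Replace $l-r+1$ observations of one subsample by $t(1,\dots,1)$, and $l-r+1$ observations of another by $t^2(1,\dots,1)$. With probability tending to one as $d\to\infty$,*
$$\lim_{t\to\infty}\|T_q\|=\infty .$$

*Proof.* Let $g=m-2$, and let $X_1,\dots,X_{gl}$ be the observations in the other subsamples. Let $\xi_c\in\mathbb R^{gl}$ collect their $c$th coordinates. Then $\xi_1,\dots,\xi_d$ are independent standard Gaussian vectors of fixed dimension.

Put $\Lambda=\sqrt{2\log d}$ and $\mu=\sqrt{2/\pi}$, and write $|\cdot|$ for the Euclidean norm. We use two standard facts, with limits in probability as $d\to\infty$.

First, for each fixed $\beta$ and uniformly for $w$ in bounded sets,
$$\frac1d\sum_{c=1}^d|\langle w,\xi_c\rangle-\beta|\to\mathbb E|\langle w,\xi_1\rangle-\beta|. \tag{7}$$
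This is the law of large numbers, made uniform by the Lipschitz dependence on $w$.

Second, $\max_a|\xi_a|/\Lambda\to1$. Moreover, if $a(p)$ maximizes the $p$th coordinate of $\xi_a$, then $\xi_{a(p)}/\Lambda\to\mathbf e_p$, because the other coordinates remain standard normal.

For $\theta\in\mathbb R^{gl}$, let $\Sigma(\theta)=\sum_p\theta_pX_pX_p^{\top}$. Its $(a,c)$ entry is $\langle\theta\circ\xi_a,\xi_c\rangle$, where $\circ$ is the coordinatewise product. By (7) with $\beta=0$, homogeneity and the second fact,
$$\|\Sigma(\theta)\|=(1+o(1))\,\mu d\max_a|\theta\circ\xi_a|=(1+o(1))\,\mu d\Lambda\,\|\theta\|_\infty, \tag{8}$$
uniformly in $\theta$.

The $j$th uncorrupted estimate is $x_j=\Sigma(\chi_j)/r$, where $\chi_j$ is the indicator of its selected observations. The $\chi_j$ have disjoint supports. They have finitely many possible values, so we may treat them as fixed. By (8),
$$S_i(x)=\frac{\Sigma(\theta)}{\mu d\Lambda},\qquad\theta=\sum_{j\ne i}(1+o(1))(\chi_i-\chi_j).$$

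Let $\omega$ be the matrix with all entries $1/d$, so that $\|\omega\|=1$. Choose $p$ in the support of $\chi_i$. Row $a(p)$ of $S_i(x)-2\omega$ has absolute sum
$$\frac1d\sum_c|\langle w,\xi_c\rangle-2|,\qquad\text{where}\quad w=\frac{\theta\circ\xi_{a(p)}}{\mu\Lambda}\to\frac{g-1}{\mu}\,\mathbf e_p .$$
By (7) and symmetry, with $Z$ standard normal, this sum tends to
$$\mathbb E\Big|\frac{g-1}\mu Z-2\Big|=\mathbb E\max\Big(\frac{g-1}\mu|Z|,\,2\Big)>g-1 .$$
So, with probability tending to one, $\|S_i(x)-2\omega\|>g-1$ for all $i$.

Fix the data on this event and let $t\to\infty$. Any $r$ observations of a corrupted subsample include a replaced one. The two corrupted estimates are therefore
$$Y_1=c_1t^2\omega+O(1),\qquad Y_2=c_2t^4\omega+O(1),\qquad d/r\le c_1,c_2\le d.$$
The sums at $x_i$, $Y_1$ and $Y_2$ tend to $S_i(x)-2\omega$, $(g-1)\omega$ and $(g+1)\omega$, respectively. Hence $Y_1$ is eventually the deepest estimate. All estimates are positive semidefinite, so $\|T_q\|\ge(Y_1)_{11}/q\to\infty$. ∎

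## 4 Numerical values

Aaron et al. simulate scatter matrices in dimension $d=5$. There Theorem 3 gives a limiting breakdown point of $1/161$. Table 1 lists the exact breakdown numbers for their values of $m$.

| $m$ | Smallest majority | Deepest estimate | Average of deepest $40\%$ |
|---:|---:|---:|---:|
| 100 | 51 | 2 | 1 |
| 500 | 251 | 4 | 3 |
| 1000 | 501 | 7 | 5 |
| 10000 | 5001 | 63 | 38 |

*Table 1. Worst-case number of corrupted subsample estimates that breaks the fusion of $5\times5$ scatter matrices.*

Their covariance functions are evaluated at $20$ points. For the row sum norm with $d=20$, the breakdown number is one whenever $3\le M\le10^7$.

These values do not conflict with the good results of their simulations, which use particular data and contamination models.

## 5 Concluding remarks

The worst-case robustness of fusion by spatial depth is governed by the norm. The row sum norm makes it exponentially small in the matrix size, and a better subsample estimator of the affine equivariant kind cannot repair this.

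- Computing the depth in a Hilbert norm, such as the Frobenius or Hilbert–Schmidt norm, gives a positive breakdown point independent of the dimension. This follows from Corollary 1(c) and (4).
- The value $1/2$ is available in every norm by returning the estimate $z$ that minimizes $\sum_j\|z-z_j\|$. Indeed, suppose that $g>m/2$ estimates lie in a ball of radius $R$, and let $x$ be one of them. The usual triangle inequality argument gives $(2g-m)\|z-x\|\le4gR$. See Hsu and Sabato (2016) for related selection rules.
- Apart from Theorem 4, our breakdown results concern the worst case over the uncorrupted estimates. For a fixed dimension and a given sampling model, the breakdown point may be much larger.
- The guaranteed depth $2^{-D}$ is exact, but Theorem 1 leaves a factor $4/3$ in the breakdown point. We do not know whether $\varepsilon(E)\ge1/(2^D+1)$ for every norm in dimension $D$.
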